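\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\varopt}{\textsc{VarOpt}}

\title{A Short Proof of the Local Sparsification Guarantee\\ via Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local sparsification, each request of a random bipartite graph keeps at most
$k$ of its edges, and a maximum matching is computed on what remains. Ahmadian,
Cohen, and Roghani bounded the expected size of this matching when the edges are
sampled from an arbitrary fractional solution of the expected instance. Their
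proof passes to a compound Poisson limit and analyzes an extremal problem over
all ways of distributing load among the resources.

We give a short elementary proof that treats one resource at a time in the
original finite model. A pointwise inequality removes the heavy edges, and a
second moment bounds the light ones. The resulting guarantee is slightly
stronger: it has no additive loss, and one of its two error terms is smaller.
\end{abstract}

\section{Introduction}

In online bipartite matching, requests arrive one by one and must be assigned on
arrival to compatible resources. Karp, Vazirani, and Vazirani~\cite{KVV} showed
that $1-1/e$ is the best competitive ratio against an adversary. Better ratios
are possible when requests come from a known distribution~\cite{FMMM}, although
a constant loss remains unavoidable~\cite{MOS}.

Ahmadian, Cohen, and Roghani~\cite{ACR} proposed a model that postpones the
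assignment and restricts communication instead. It has two stages:
\begin{enumerate}
\item \textbf{Local Pruning:} Every request keeps at most $k$ of its edges,
without seeing the other requests.
\item \textbf{Global Matching:} A coordinator finds a maximum matching $M(G_S)$
in the graph $G_S$ of kept edges.
\end{enumerate}
Their pruning rule samples edges according to a feasible solution $x$ of a
linear program. Let $Z$ be the value of $x$, and let $\eta$ be the share of this
value carried by \emph{heavy} edges, those with $x_{ij}>1/k$. Their main
result~\cite[Theorem~3.4]{ACR} is
\begin{equation}\label{eq:original}
\E[|M(G_S)|]\ \ge\ Z\left(1-\min\left\{
\frac12\sqrt{\eta+\frac{1-\eta}{k}},\ \
e^{-\eta}\left(\eta+\frac12\sqrt{\frac{1-\eta}{k}}\right)\right\}\right)-1 .
\end{equation}

This paper gives a simpler, self-contained proof of~\eqref{eq:original}, for the
same rule and for every $k$ and $x$. Our statement, Theorem~\ref{thm:main}, also
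drops the final $-1$ and replaces $\sqrt{1-\eta}$ by $1-\eta$ in the second
term of the minimum.

\subsection{Technical Overview}

As in~\cite{ACR}, we put inverse probability weights on the sampled edges. The
loss is then at most the sum over resources of the expected \emph{excess}
$\E(Y-1)_+$, where $Y$ is the weight that reaches the resource and
$y_+=\max\{y,0\}$.

From this point, the proof in~\cite[Appendix~B]{ACR} splits types into
infinitesimal ones and uses negative association to pass to compound Poisson
loads. It reduces to two jump sizes through a convex-order criterion. It then
runs an exchange process that moves load between resources until all but two of
the loaded resources are full, and merges and pads those two. Only then is the
excess of a single resource estimated.

We need none of these reductions. Consider a resource whose heavy and light
edges bring expected loads $h$ and $\ell$, and let $L$ be its realized light
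load. We show directly that its expected \emph{deficit} satisfies
\[
\E(1-Y)_+\ \le\ e^{-h}\,\E(1-L)_+\ \le\
e^{-h}\left(1-\ell+\frac{\ell}{2\sqrt k}\right).
\]
The first inequality, which we call \emph{peeling}, is the main step. The heavy
and light loads are dependent, but a request has at most one edge to the
resource, so it never adds to both. This is enough to delete the heavy
contributions one request at a time, gaining a factor $1-h/n$ from each of the
$n$ requests. The second inequality is a variance bound, which also gives the
first term of the minimum when applied to $Y$ itself.

In both cases we obtain a bound on the excess \emph{per unit of expected load}
that is concave in the heavy share $h/(h+\ell)$. Partly filled resources
therefore need no special treatment, and Jensen's inequality finishes the proof.

\subsection{Related work}

\paragraph{Local Sparsification.}
To our knowledge, the only earlier proof of~\eqref{eq:original} is the one
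in~\cite{ACR}. We keep its fractional matching and its final use of concavity.
Our peeling lemma is a finite counterpart of its identity for a full resource
with two Poisson jump sizes, where the factor $e^{-\eta}$ comes from
independence.

The same authors later proved a $1-\sqrt{3/k}$ guarantee with no assumption on
heavy edges, when the sampling weights are the marginals of a matching rule on
the realized graph~\cite[Theorem~3.1]{ACR2}. That proof builds a stable
fractional matching, following Behnezhad~\cite{Beh}, and completes it greedily.
The guarantee does not extend to all feasible $x$, some of which lose about a
$1/e$ fraction for every $k$~\cite[Observation~3.2]{ACR}. Like~\cite{ACR2}, we
use only the sample size and the marginals of the sampler, and we bound
variances through independence of the requests.

\paragraph{Bounds on Truncated Sums.}
Our variance bound, Lemma~\ref{lem:variance}, is due to Braverman, Derakhshan,
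Pollner, Saberi, and Wajc~\cite[Lemma~4.9]{BDPSW}. We prove the case we need in
a few lines, by the Cauchy--Schwarz argument that Gallego and Moon~\cite{GM}
gave for Scarf's bound~\cite{Scarf}. Without light edges, peeling is the
independent case of the independent coin bound~\cite[Lemma~4.2]{BDPSW}. With
light edges, it is a correlation inequality in the spirit of
Harris~\cite{Harris}, and we prove it directly.

\section{Problem Definition and the Expected Instance}

We use the model and notation of~\cite{ACR}.

\subsection{The Arrival Model}

There is a finite set of resources $V=\{v_i\}$ and a finite set of request types
$\{t_j\}$. Type $t_j$ has probability $p_j$ and is compatible with the resources
in $\Gamma(t_j)\subseteq V$. Requests $u_1,\dots,u_n$ draw their types
independently, and the realized graph $G$ joins each request to its compatible
resources. We write $M(\cdot)$ for a maximum matching and fix an integer budget
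$k\ge1$.

\subsection{The Expected Instance LP}

\begin{definition}[Feasible Solution]
A vector $x\ge0$, with $x_{ij}=0$ whenever $v_i\notin\Gamma(t_j)$, is
\emph{feasible} if
\[
\sum_j np_jx_{ij}\le1\quad\text{for every $i$},
\qquad\qquad
\sum_i x_{ij}\le1\quad\text{for every $j$}.
\]
Its value is $Z=\sum_{i,j}np_jx_{ij}$.
\end{definition}

\section{Algorithmic Framework: The Sparsifier and Its Guarantee}

\subsection{Local Selection with \varopt}

The selection rule of~\cite{ACR} is \varopt\ sampling~\cite{Chao,CDKLT} with
weights $x_{ij}$. The following definition lists all that we use about it.

\begin{definition}[Selection Strategy $\Phi_{k,x}$]\label{def:rule}
Consider a request of type $t_j$. If at most $k$ of the values $x_{ij}$ are
positive, it keeps each of these edges with probability $\pi_{ij}=1$. Otherwise
it keeps a random set of exactly $k$ edges, which contains the edge to $v_i$
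with probability
\[
\pi_{ij}=\min\{1,\tau_jx_{ij}\},
\qquad\text{where $\tau_j$ is chosen so that }\sum_i\pi_{ij}=k .
\]
Requests sample independently, and $G_S$ is the graph of kept edges.
\end{definition}

Spending unused budget on edges with $x_{ij}=0$ cannot decrease the maximum
matching size, so we ignore such edges.

\subsection{The Heavy-Light Guarantee}

\begin{definition}[Heavy and Light Edges]
An edge between a request of type $t_j$ and a resource $v_i$ is \emph{heavy} if
$x_{ij}>1/k$ and \emph{light} otherwise. We set
$Z_H=\sum_{i,j:\,x_{ij}>1/k}np_jx_{ij}$ and $Z_L=Z-Z_H$.
\end{definition}

For $\eta\in[0,1]$, define
\[
B_1(\eta)=\frac12\sqrt{\eta+\frac{1-\eta}{k}},\qquad
B_2(\eta)=e^{-\eta}\left(\eta+\frac{1-\eta}{2\sqrt k}\right),\qquad
B=\min\{B_1,B_2\}.
\]
The main result follows; its complete proof is in Appendix~\ref{app:proof}.

\begin{theorem}[Approximation Guarantee]\label{thm:main}
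For every $k\ge1$ and every feasible $x$ of value $Z>0$, the strategy
$\Phi_{k,x}$ satisfies
\[
\E[|M(G_S)|]\ \ge\ Z\bigl(1-B(Z_H/Z)\bigr).
\]
\end{theorem}

Since $1-\eta\le\sqrt{1-\eta}$, this implies~\eqref{eq:original}. It also
removes the additive term from~\cite[Corollary~3.5]{ACR}.

\begin{corollary}[Spread Solutions]
Let $\epsilon>0$. If $Z_H\le\epsilon Z/2$ and $k\ge\epsilon^{-2}$, then
$\E[|M(G_S)|]\ge(1-\epsilon)Z$.
\end{corollary}

\begin{proof}
For $\eta\le\epsilon/2$ we have $B_2(\eta)\le\eta+1/(2\sqrt k)\le\epsilon$.
\end{proof}

\section{Conclusion and Open Questions}

The heavy-light guarantee holds at each resource separately, and the global
bound is an average of these local bounds. At $\eta=1$ it gives the ratio
$1-1/e$, which is asymptotically tight~\cite[Observation~3.2]{ACR}. We make no
claim of tightness for intermediate $\eta$, where the analysis discards light
weight that a maximum matching might move to a free resource. In particular, we
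do not know whether the loss is always at most $Z_H/e+Z_L/(2\sqrt k)$, which
would replace $B$ by its chord.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We reduce the theorem to a bound on expected excess, prove that bound for one
resource, and average. The only fact about matchings that we use is that a
bipartite graph has a matching at least as large as any of its fractional
matchings.

\subsection{From the Sparsifier to Resource Loads}\label{app:loads}

If request $u_r$ has type $t_j$ and keeps its edge to $v_i$, set
$W_{ri}=x_{ij}/\pi_{ij}$. Otherwise set $W_{ri}=0$. Given that $u_r$ has type
$t_j$, the weight $W_{ri}$ has mean $x_{ij}$, and
\begin{equation}\label{eq:weights}
\sum_iW_{ri}\le1,\qquad\qquad W_{ri}\le1/k\ \text{ on light edges}.
\end{equation}
In the first case of Definition~\ref{def:rule}, this is clear because
$W_{ri}=x_{ij}$. In the second case $k\le\tau_j\sum_ix_{ij}\le\tau_j$, and a
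kept edge has weight $\max\{x_{ij},1/\tau_j\}$, which is at most $1/k$ if the
edge is light. Moreover, the sample consists of the edges with $\pi_{ij}=1$ and
a fixed number of other edges, each of weight $1/\tau_j$. So $\sum_iW_{ri}$ is
constant, and it equals its mean $\sum_ix_{ij}\le1$.

Let $Y_i=\sum_rW_{ri}$ be the load of $v_i$, so that $\sum_i\E Y_i=Z$.
By~\eqref{eq:weights}, the values $W_{ri}/\max\{1,Y_i\}$ form a fractional
matching of $G_S$, of size $\sum_i\min\{Y_i,1\}$. Hence
\begin{equation}\label{eq:excess}
\E[|M(G_S)|]\ \ge\ Z-\sum_i\E(Y_i-1)_+ .
\end{equation}

\subsection{The Expected Excess of One Resource}

\begin{lemma}[Variance bound~\cite{BDPSW}]\label{lem:variance}
Let $\mu,\sigma\in[0,1]$. If $\E X=\mu$ and $\Var X\le\sigma^2\mu$, then
$\E(X-1)_+\le\sigma\mu/2$.
\end{lemma}

\begin{proof}
We have $\E[(X-1)^2]\le(1-\mu)^2+\sigma^2\mu\le(1-\mu+\sigma\mu)^2$, where the
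slack in the last step is $\sigma\mu(1-\mu)(2-\sigma)\ge0$. By Cauchy--Schwarz,
$2\,\E(X-1)_+=\E|X-1|-(1-\mu)\le\sigma\mu$.
\end{proof}

In the next two lemmas, $(H_1,L_1),\dots,(H_n,L_n)$ are independent random pairs
with
\begin{equation}\label{eq:pairs}
0\le H_r\le1,\qquad 0\le L_r\le1/k,\qquad H_rL_r=0 .
\end{equation}
We write $L=\sum_rL_r$, $Y=L+\sum_rH_r$, $h=\sum_r\E H_r$, and $\ell=\E L$.

\begin{lemma}[Peeling the heavy load]\label{lem:peel}
$\E(1-Y)_+\le e^{-h}\,\E(1-L)_+$.
\end{lemma}

\begin{proof}
For every constant $b\le1$,
\[
(b-L_r-H_r)_+\ \le\ (b-L_r)_+-b_+H_r .
\]
Indeed, this is an equality if $H_r=0$. Otherwise $L_r=0$, and it reads
$(b-H_r)_+\le b_+(1-H_r)$, which holds because $b\le1$ and $0\le H_r\le1$.
Taking expectations and using $b_+\ge\E(b-L_r)_+$ gives
\begin{equation}\label{eq:step}
\E(b-L_r-H_r)_+\ \le\ (1-\E H_r)\,\E(b-L_r)_+ .
\end{equation}
Let $D_r=\E(1-L-H_1-\dots-H_r)_+$. Condition on all pairs but the $r$th, and
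apply~\eqref{eq:step} with $b=1-\sum_{q\ne r}L_q-\sum_{q<r}H_q$. This gives
$D_r\le(1-\E H_r)D_{r-1}\le e^{-\E H_r}D_{r-1}$, and so $D_n\le e^{-h}D_0$.
\end{proof}

Put $a=1-1/(2\sqrt k)\in[1/2,1)$, so that
$B_2(\eta)=e^{-\eta}\bigl(1-a(1-\eta)\bigr)$.

\begin{lemma}[Excess per unit of load]\label{lem:single}
If $\lambda=h+\ell\in(0,1]$, then $\E(Y-1)_+\le\lambda B(h/\lambda)$.
\end{lemma}

\begin{proof}
Let $\eta=h/\lambda$. By independence and~\eqref{eq:pairs},
\[
\Var L\le\sum_r\E[L_r^2]\le\frac{\ell}{k},\qquad
\Var Y\le\sum_r\E[H_r^2+L_r^2]\le h+\frac{\ell}{k}
=\left(\eta+\frac{1-\eta}{k}\right)\lambda .
\]
Lemma~\ref{lem:variance} applied to $Y$ gives $\E(Y-1)_+\le\lambda B_1(\eta)$.

Applied to $L$, it gives $\E(1-L)_+=1-\ell+\E(L-1)_+\le1-a\ell$. By
Lemma~\ref{lem:peel},
\[
\E(1-Y)_+\le e^{-h}(1-a\ell)=g(\lambda),
\qquad\text{where } g(t)=e^{-\eta t}\bigl(1-a(1-\eta)t\bigr).
\]
The function $g$ is convex on $[0,1]$, since
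$g''(t)=\eta^2g(t)+2a\eta(1-\eta)e^{-\eta t}\ge0$ there. As $g(0)=1$ and
$g(1)=B_2(\eta)$, we get $g(\lambda)\le1-\lambda+\lambda B_2(\eta)$. Therefore
\[
\E(Y-1)_+=\E(1-Y)_+-(1-\lambda)\le\lambda B_2(\eta). \qedhere
\]
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a resource $v_i$. Let $(H_r,L_r)=(W_{ri},0)$ if $u_r$ has a heavy edge to
$v_i$, and $(H_r,L_r)=(0,W_{ri})$ otherwise. Each pair depends only on the type
and sample of its own request, so the pairs are independent. They
satisfy~\eqref{eq:pairs} by~\eqref{eq:weights}. Their total is $Y_i$, and their
parameters $h$ and $\lambda$ are
\[
h_i=\sum_{j:\,x_{ij}>1/k}np_jx_{ij},\qquad\qquad
\lambda_i=\sum_jnp_jx_{ij}\le1 .
\]
Thus $\sum_ih_i=Z_H$ and $\sum_i\lambda_i=Z$. Resources with $\lambda_i=0$ have
zero expected excess, and we omit them.

The function $B_1$ is concave on $[0,1]$, being the square root of an affine
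function. So is $B_2$, because
$B_2''(\eta)=e^{-\eta}\bigl(1-2a-a(1-\eta)\bigr)\le0$ for $a\ge1/2$. Hence their
minimum $B$ is concave. Lemma~\ref{lem:single} and Jensen's inequality now give
\[
\sum_i\E(Y_i-1)_+\ \le\
Z\sum_i\frac{\lambda_i}{Z}\,B\!\left(\frac{h_i}{\lambda_i}\right)
\ \le\ Z\,B\!\left(\frac{Z_H}{Z}\right).
\]
Substituting into~\eqref{eq:excess} proves the theorem.
\end{proof}

\end{document}
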